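# A Nearly Round-Optimal Hybrid Algorithm for Smooth Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many sequential rounds of gradient–matrix products a low-rank method needs, in high dimension, to minimize a black-box convex function over the positive semidefinite matrices of trace one. Let the function be $L$-smooth on all symmetric matrices, and let its gradient at the optimum have spectral norm at most $\Lambda$. For small error $\varepsilon$ the answer is
$$\sqrt{L/\varepsilon}+(L/\varepsilon)^{1/6}\sqrt{\Lambda/\varepsilon}.$$
A randomized hybrid of rank-1 and nonlinear updates attains this bound while storing $\tilde O(L/\varepsilon)$ vectors. The lower bound holds for all randomized algorithms, once the dimension exceeds a polynomial in their query width and in $(L+\Lambda)/\varepsilon$. For constant $L,\Lambda>0$, the exponent $3/2$ in the analysis of Laue's hybrid algorithm is thus replaced by the optimal exponent $2/3$.

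## 1. Introduction

We study the problem
$$\min\ f(X)\qquad \text{s.t.}\quad X\in S:=\{X\in\mathbb R^{n\times n}: X\succeq0,\ \mathrm{Tr}(X)=1\}.\tag{1}$$
Minimization over the whole semidefinite cone reduces to (1), by scaling and a slack coordinate, once a bound on the trace of a minimizer is known (Laue, 2012).

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, trace and Frobenius norms, and $A\bullet B=\mathrm{Tr}(A^TB)$. The class $\mathcal F(L,\Lambda)$ consists of the differentiable convex functions on the symmetric matrices that satisfy
$$\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|_*\ \text{ for all symmetric }X,Y,\qquad \|\nabla f(X^*)\|\le\Lambda,$$
where $X^*$ solves (1). Smoothness in the Frobenius norm implies the first condition. The primal error is $h(X)=f(X)-f(X^*)$.

Large-scale solvers keep their iterates in factored form and only multiply the gradient with thin matrices. We formalize this as follows. A *query of width $w$* is a symmetric matrix $Y$ of rank at most $w$ together with a matrix $W\in\mathbb R^{n\times w}$. It returns $f(Y)$ and $\nabla f(Y)W$. An *algorithm of width $w$* makes up to $w$ such queries per *round*, chosen from the answers of earlier rounds. Other computation is free and exact. A Lanczos step is one round, and so is a gradient evaluation of $V\mapsto f(VV^T)$. For a loss that is a sum over data, a round is a pass over the data.

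The hybrid algorithm of Laue (2012) alternates rank-1 updates with local minimization of $f(VV^T)$. For constant $L$ and $\Lambda$, its analysis gives $O(1/\varepsilon)$ iterations with $\tilde O(1/\sqrt\varepsilon)$ Lanczos steps each. It uses the nonlinear update only through the fact that $f$ does not increase. This leaves open how much nonlinear updates can save, and whether they can give the accelerated rate $\sqrt{L/\varepsilon}$ of methods that use full projections.

We show that the number of rounds needed on $\mathcal F(L,\Lambda)$ in high dimension is
$$\tilde\Theta\Big(\sqrt{L/\varepsilon}+(L/\varepsilon)^{1/6}\sqrt{\Lambda/\varepsilon}\Big).$$
The tilde hides factors polylogarithmic in $n$, in $(L+\Lambda)/\varepsilon$ and in the inverse failure probability. The upper bound (Theorem 7) is attained by a new hybrid algorithm that knows $L$ and $\Lambda$ and has width $\tilde O(L/\varepsilon)$. The lower bound (Theorem 9) allows any width $w$, provided that $n\ge \mathrm{poly}(w,(L+\Lambda)/\varepsilon)$.

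Hence, up to logarithms, low-rank methods can reach the accelerated rate on this class exactly when $\Lambda\lesssim L^{2/3}\varepsilon^{1/3}$. No assumption is made on the rank of $X^*$, on eigenvalue gaps or on strong convexity.

### 1.1. Related Work

Laue's method combines the algorithm of Hazan (2008) with the factorization of Burer & Monteiro (2003). The combination remains in use (Aguirre et al., 2026). Conditional gradient sliding (Lan & Zhou, 2016) evaluates only $O(\varepsilon^{-1/2})$ distinct gradients, but performs $O(1/\varepsilon)$ eigenvector computations in sequence. Sketched matrix multiplicative weights (Baes et al., 2013; Carmon et al., 2019) applies the exponential of the entire accumulated gradient in each iteration. Linear rates are known under additional curvature assumptions (Allen-Zhu et al., 2017; Garber, 2026). We are not aware of an earlier $o(1/\varepsilon)$ round bound for the general class at a width polynomial in $1/\varepsilon$ and $\log n$.

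Lower bounds of square-root type are known for eigenvector computation (Simchowitz et al., 2018) and for parallel smooth optimization (Diakonikolas & Guzmán, 2019). The new part of our lower bound is its second term. The exponent $2/3$ also occurs for matrix games (Karmarkar et al., 2026), where single products with one fixed matrix are counted.

We borrow several ideas. The alternation of eigenvector steps with accelerated minimization of a convexified problem follows Carmon et al. (2018). Null steps come from bundle methods (Helmberg & Rendl, 2000). Our Lemma 2 is a polynomial variant of the multivariate Golden–Thompson inequality of Sutter et al. (2017) and, like that inequality, rests on complex analysis. As in Carmon et al. (2019), we analyze the mean of a random low-rank matrix. In online PCA, a random real step size gives Oja's rule nearly optimal regret (arXiv:2612.21107), whereas a fixed one does not (arXiv:2612.14446). Our lower bound combines chains of hidden directions (Nemirovski, 1994; Woodworth & Srebro, 2016) with pointer chasing (Nisan & Wigderson, 1993).

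**Organization of the Paper** The algorithm is given in Section 2 and applied in Section 3. Section 4 contains the proofs of both bounds.

## 2. The Hybrid Algorithm

After dividing $f$ by $L$ we may assume $L=1$. For the current iterate $X$ and a symmetric matrix $G$, put
$$\hat G=G-(G\bullet X)I.$$
Thus $\|\hat G\|\le2\|G\|$. For $G_0=\nabla f(X)$, the number $-\lambda_{\min}(\hat G_0)$ is the usual duality gap. Algorithm 1 states the method, and its ingredients are defined after it.

---

**Algorithm 1** Hybrid Algorithm with Probes

**Input:** $f\in\mathcal F(1,\Lambda)$, the bound $\Lambda$, accuracy $\varepsilon\le1$, failure probability $\beta$

Initialize $X=vv^T$ with $v=\mathrm{MinEV}(\nabla f(e_1e_1^T),1)$.

For $\delta=4^{-4},4^{-5},\dots$ run a *phase*: draw a pool of $Jb$ independent probes, and repeat the following iteration until the phase has made $k$ null steps or $J$ iterations.

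1. Set $G_0=\nabla f(X)$ and $v=\mathrm{MinEV}(\hat G_0,\delta/4)$.
2. *Rank-1 update.* If $v^T\hat G_0v\le-\delta/4$, set $X\leftarrow X+\frac\delta{16}(vv^T-X)$ and end the iteration.
3. Remove the next $b$ probes from the pool. Find $(s,U)$ that minimizes the model (2) up to error $\delta^3/2$.
4. *Nonlinear update.* If $m(s,U)\le f(X)-\Delta$, update $X$ by (3).
5. *Null step.* Otherwise set $G=\nabla f(X+sD(U))$ and $H=\hat G/(4\delta)$. For each probe $(z,p)$ in the pool, set $p\leftarrow q_z(H)p/\|q_z(H)p\|$.

**Output:** $X$, after the first phase with $35\delta^{3/2}\le\varepsilon$

---

The parameters of a phase are
$$\Delta=\frac{\delta^2}{256},\quad k=\Big\lceil\frac{\ln(en)}{\sqrt\delta}\Big\rceil,\quad J=k+\frac{2^{24}}{\sqrt\delta},\quad K=\frac{2\Lambda+100\sqrt\delta}{\delta},\quad b=\Big\lceil\frac C\delta\ln^2\frac1{\delta\beta'}\Big\rceil .$$
Here $C$ is a large absolute constant and $\beta'=\beta/(1+2\sum J)$, with the sum taken over all phases.

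The routine $\mathrm{MinEV}(A,\tau)$ is the Lanczos method with a random start. If $\|A\|\le B$ and $\tau\le B$, it uses $O(\sqrt{B/\tau}\log(n/\beta'))$ products. With probability at least $1-\beta'$ it returns a unit vector with $v^TAv\le\lambda_{\min}(A)+\tau$ (Kuczyński & Woźniakowski, 1992). Running the recurrence twice avoids storing its basis.

A *probe* is a pair $(z,p)$. Its step size is $z=e^{i\varphi}$, where $\varphi$ has density $\frac2\pi\cos^2\varphi$ on $[-\frac\pi2,\frac\pi2]$. Its vector $p$ is drawn independently and uniformly from the unit sphere of $\mathbb C^n$. The polynomial $q_z$ is given by Lemma 1 with $\xi=\sqrt\delta$, and approximates $1/(1+zx)$. So a null step performs inverse iteration with a random complex shift.

The probes removed in step 3 form the matrix
$$P=b^{-1/2}[\mathrm{Re}\,p_1,\mathrm{Im}\,p_1,\dots,\mathrm{Re}\,p_b,\mathrm{Im}\,p_b],\qquad \|P\|_F=1.$$
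We look for new columns $P+U$ and a weight $s\in[0,\sqrt\delta]$. With $M=\hat G_0+\delta I$, the model is
$$\begin{aligned}D(U)&=PP^T+PU^T+UP^T-(1+2P\bullet U)X,\\ m(s,U)&=f(X+sD(U))+s\,M\bullet UU^T+\tfrac\delta2s^2.\end{aligned}\tag{2}$$
The nonlinear update is
$$X\leftarrow X+\theta s\big((P+U)(P+U)^T-\|P+U\|_F^2X\big),\qquad \theta=\min\Big\{\frac14,\frac{\delta}{8s\|U\|_F^2}\Big\},\tag{3}$$
where $\theta=1/4$ if the denominator vanishes.

Both updates decrease $f$ by $\Omega(\delta^2)$. If the error is $O(\delta^{3/2})$, this can happen only $O(\delta^{-1/2})$ times. We will show that $\tilde O(\delta^{-1/2})$ null steps together certify an error of $O(\delta^{3/2})$. Eigenvectors are therefore needed only to accuracy $\delta\approx\varepsilon^{2/3}$, and there are only $\tilde O(\varepsilon^{-1/3})$ iterations.

## 3. Applications

We apply Theorem 7 to two of the tasks in Laue (2012). The third, metric learning, has an objective without a Lipschitz gradient and is not covered. We report no experiments.

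### 3.1. Matrix Completion

After the usual symmetric embedding, trace-bounded matrix completion minimizes $\frac12\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2$ subject to $X\succeq0$ and $\mathrm{Tr}(X)\le t$. Let $\sigma$ be a known bound on the spectral norm of the residual on $\Omega$ at the optimum. In the form (1) we have $L=t^2$ and $\Lambda=t\sigma$. For $\varepsilon\le t^2$, the algorithm makes
$$\tilde O\big(t\,\varepsilon^{-1/2}+t^{5/6}\sigma^{1/2}\varepsilon^{-2/3}\big)$$
passes over the observations. If an exact fit exists, only the accelerated term remains. This holds for every sampling pattern.

### 3.2. Sparse PCA

Consider $f(X)=\rho\sum_{i,j}\mathcal H(X_{ij})-A\bullet X$ on $S$, where $\mathcal H$ is the Huber approximation of $|x|$ with $\mathcal H'(x)=x/\mu$ on $[-\mu,\mu]$. The theorem applies with $L=\rho/\mu$ and $\Lambda=\|A\|+\rho/\mu$. If these two numbers are constant, the smoothed problem is solved in $\tilde O(\varepsilon^{-2/3})$ rounds of block products.

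## 4. Analysis

Let $L=1$. We use the standard inequalities (Nesterov, 2018, Theorem 2.1.5)
$$\tfrac12\|\nabla f(X)-\nabla f(Y)\|^2\le f(X)-f(Y)-\nabla f(Y)\bullet(X-Y)\le\tfrac12\|X-Y\|_*^2 .\tag{4}$$

### 4.1. The Dual Certificate

The probes provide a lower bound on the smallest eigenvalue of a sum of gradients. Let $\mathbb D=\{z\in\mathbb C:|z|\le1,\ \mathrm{Re}\,z\ge0\}$.

**Lemma 1.** *Let $K\ge1$ and $0<\xi\le\frac12$. There are polynomials $q_z$, $z\in\mathbb D$, of degree $O(\sqrt K\log(K/\xi))$ such that for all $x\in[-\frac14,K]$,*
$$|(1+zx)q_z(x)-1|\le\xi|z|^2 ,$$
*and $z\mapsto q_z(x)$ is continuous on $\mathbb D$ and analytic in its interior.*

*Proof.* Let $y$ map $[-\frac14,K]$ affinely onto $[-1,1]$, and let $\rho(x)=T_d(y(x))$ with $T_d$ the Chebyshev polynomial. Put $q_0=1$ and
$$q_z(x)=\frac{1-z^2x^2\rho(x)/\rho(-1/z)}{1+zx}\qquad(z\ne0).$$
The numerator vanishes at $x=-1/z$, so $q_z$ is a polynomial.

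The point $\zeta=-1/z$ has $|\zeta|\ge1$ and $\mathrm{Re}\,\zeta\le0$. Hence $|\zeta+\frac14|+|\zeta-K|\ge K+\frac34$. If we write $y(\zeta)=\cosh(u+iv)$ with $u\ge0$, this says $\cosh u\ge(K+\frac34)/(K+\frac14)$. So $u\ge1/(2\sqrt K)$, and
$$|\rho(\zeta)|\ge\sinh(du)\ge K^2/\xi$$
for a degree $d$ of the stated order. As $x^2|\rho(x)|\le K^2$, the estimate follows. The last claim holds because neither denominator vanishes and the estimate gives continuity at $z=0$. $\square$

Let $H_1,\dots,H_k$ be real symmetric matrices with spectra in $[-\frac14,K]$. For a probe $(z,p_0)$, let $p_j$ be $q_z(H_j)p_{j-1}$ scaled to unit length. Define
$$\Pi_j=\mathbb E\,\mathrm{Re}(p_jp_j^*)\in S,\qquad \omega(x)=\frac x{1+2x}.$$
The matrix $\Pi_j$ is a function of $H_1,\dots,H_j$.

**Lemma 2.** *For every such sequence,*
$$\lambda_{\min}\Big(\sum_{j=1}^kH_j\Big)\ \ge\ \sum_{j=1}^k\omega(H_j)\bullet\Pi_{j-1}-\ln(en)-3k\xi .$$

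*Proof.* Denote the left side by $\lambda$. Put
$$F(z)=q_z(H_k)\cdots q_z(H_1),\qquad u(z)=\ln\|F(z)\|+k\xi\,\mathrm{Re}(z^2).$$
Since $F$ is analytic and invertible, $u$ is subharmonic inside $\mathbb D$ and continuous on $\mathbb D$. For imaginary $z$ we have $\|q_z(H_j)\|\le1+\xi|z|^2$, and so $u(z)\le0$. For real $x\downarrow0$ we have $F(x)=I-x\sum_jH_j+O(x^2)$, and so $u(x)=-\lambda x+O(x^2)$.

Extend the values of $u$ on the right half of the unit circle by odd reflection in the imaginary axis. Let $\tilde u$ be the Poisson integral of this boundary function. It vanishes on the imaginary axis. The maximum principle for bounded functions, which permits the two exceptional boundary points $\pm i$, gives $u\le\tilde u$ inside $\mathbb D$. Comparing derivatives at $0$ along the real axis yields
$$-\lambda\le\frac2\pi\int_{-\pi/2}^{\pi/2}u(e^{i\varphi})\cos\varphi\,d\varphi.\tag{5}$$

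Fix $z=e^{i\varphi}$ and put $c=\cos\varphi$. For $x\ge-\frac14$,
$$|1+zx|^{-2}\le\frac1{1+2cx}=1-\frac{2cx}{1+2cx}\le1-2c\,\omega(x).$$
It follows that
$$\ln\|F(z)p_0\|^2=\sum_j\ln\|q_z(H_j)p_{j-1}\|^2\le2k\xi-2c\sum_jp_{j-1}^*\omega(H_j)p_{j-1}.$$
For a fixed unit vector $a$ we have $\mathbb E\ln|a^*p_0|^2=-\sum_{i<n}1/i\ge-\ln(en)$. Take for $a$ a top right singular vector of $F(z)$. Then $\|F(z)p_0\|\ge\|F(z)\|\,|a^*p_0|$, and therefore
$$u(z)\le\tfrac12\ln(en)+2k\xi-\cos\varphi\sum_j\mathbb E_{p_0}\big[p_{j-1}^*\omega(H_j)p_{j-1}\big].$$
Insert this into (5). The last term is integrated against the density of $\varphi$, and the first two are multiplied by $4/\pi$. $\square$

### 4.2. The Nonlinear Update

Throughout this subsection we fix $X\in S$ and $\delta\le1/256$, and assume
$$\tfrac\delta2I\preceq M\preceq\delta KI.\tag{6}$$
Put $A=PP^T\in S$. Since $G\bullet D(U)=\hat G\bullet A+2(\hat GP)\bullet U$, every symmetric $G$ satisfies
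$$\min_U\big[G\bullet D(U)+M\bullet UU^T\big]=Q(G)\bullet A,\qquad Q(G):=\hat G-\hat GM^{-1}\hat G.\tag{7}$$

**Lemma 3.** *On the ball $\|G-G_0\|\le\delta/4$ we have $\|Q(G)\|\le5\delta$, and $Q$ is $14$-Lipschitz in the spectral norm. Moreover, $H=\hat G/(4\delta)$ has its spectrum in $[-\frac14,K]$, and $Q(G)\preceq4\delta\,\omega(H)$.*

*Proof.* The matrix $\Gamma=M-\hat G$ lies between $\frac\delta2I$ and $\frac{3\delta}2I$, and it is $2$-Lipschitz in $G$. We have $Q(G)=\Gamma-\Gamma M^{-1}\Gamma$ and $\|M^{-1}\Gamma\|\le3$. This gives the first two claims. The third follows from $-\delta I\preceq M-\Gamma\preceq M$. Finally, $M\preceq\hat G+2\delta I$ implies
$$Q(G)\preceq\hat G-\hat G(\hat G+2\delta I)^{-1}\hat G=4\delta\,\omega(H).\qquad\square$$

The model is convex in the variables $(s,U')=(s,sU)$. Indeed, $sD(U)$ is linear in them, and $M\bullet U'U'^T/s$ is convex. Its minimum is attained, because
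$$m(s,U)\ge f(X)+s\big(G_0\bullet D(U)+M\bullet UU^T\big),\tag{8}$$
and the right side is at least $m(0,0)=f(X)$ for large $U$.

**Lemma 4.** *The model can be minimized up to error $\delta^3/2$ in $O(\sqrt K\log^2K)$ rounds of width $O(\mathrm{rank}(X)+b)$.*

*Proof.* Fix $s>0$. The function $U\mapsto m(s,U)/s$ is $\delta$-strongly convex in the Frobenius norm. Its gradient is $2(\hat GP+MU)$ with $G=\nabla f(X+sD(U))$. This gradient and the value can be computed in one round, since $G\bullet X=V\bullet GV$ for $X=VV^T$.

We have $\|D(U_1)-D(U_2)\|_*\le4\|U_1-U_2\|_F$. So the gradient is Lipschitz with constant $2\delta K+16s\le3\delta K$, and at $U=0$ it has norm $O(\delta K)$. Nesterov's method for strongly convex functions therefore finds $U$ with value within $\tau$ of $\mu(s):=\min_Um(s,U)$ in $O(\sqrt K\log(K/\tau))$ rounds.

The function $\mu$ is convex. Also $|\mu(s)-f(X)|\le\delta K$, by (7), (8) and Lemma 3 from below, and by the choice $U=0$ from above.

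Run a ternary search on $[0,\sqrt\delta]$: evaluate $\mu$ up to $\tau$ at the two trisection points, and delete the outer third next to the larger value. By convexity, each deletion raises the minimum over the interval by at most $\tau$. After $r$ deletions, one endpoint has value within $4\delta K(2/3)^r$ of the minimum over the remaining interval. To see this, move from that minimizer toward the farther end of $[0,\sqrt\delta]$ and use convexity.

Return the better endpoint. Since $K\ge\delta^{-1/2}$, it suffices to take $r=O(\log K)$ and $\tau=\delta^3/(4r+4)$. $\square$

**Lemma 5.** *Each rank-1 update and each nonlinear update stays in $S$ and decreases $f$ by at least $\delta^2/1024$. This does not require (6).*

*Proof.* By (4), a rank-1 update changes $f$ by at most $-\frac{\delta^2}{64}+\frac{\delta^2}{128}$.

For a nonlinear update put $\tau=s\|U\|_F^2$. The new point $X^+$ is feasible because $\theta s\|P+U\|_F^2\le2\theta(s+\tau)\le1$. Let $Z=sUU^T-\tau X$. Then
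$$X^+=X+\theta sD(U)+\theta Z,\qquad\|Z\|_*\le2\tau,\qquad G_0\bullet Z=sM\bullet UU^T-\delta\tau.$$
Convexity and (4) give
$$\begin{aligned}f(X^+)-f(X)&\le\tfrac12f(X+2\theta sD(U))+\tfrac12f(X+2\theta Z)-f(X)\\&\le\theta\big(f(X+sD(U))-f(X)+G_0\bullet Z\big)+4\theta^2\tau^2\\&\le-\theta\Delta-\theta\delta\tau+4\theta^2\tau^2\ \le\ -\theta\Delta-\tfrac12\theta\delta\tau .\end{aligned}$$
By the choice of $\theta$, this is at most $-\min\{\Delta/4,\delta^2/16\}$. $\square$

We now examine null steps. Let $(\bar s,\bar U)$ be an exact minimizer of the model, and put
$$\bar Y=X+\bar sD(\bar U),\qquad\bar G=\nabla f(\bar Y),\qquad\bar c=f(\bar Y)+\bar G\bullet(X-\bar Y).$$
By first-order optimality in the variables $(s,sU)$, the pair $(\bar s,\bar U)$ also minimizes
$$\bar c+s\big(\bar G\bullet D(U)+M\bullet UU^T\big)+\tfrac\delta2s^2 ,$$
which is the model with $f$ replaced by its tangent plane at $\bar Y$. This has three consequences. First, by (4), every $(s,U)$ satisfies
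$$m(s,U)\ge\min m+\tfrac12\|\nabla f(X+sD(U))-\bar G\|^2.\tag{9}$$
Second, $\bar U$ attains the minimum in (7) for $\bar G$, unless $\bar s=0$. In either case, every symmetric $G'$ satisfies
$$(\bar G-G')\bullet(\bar Y-X)\le\bar s\,(Q(\bar G)-Q(G'))\bullet A.\tag{10}$$
Third, $\bar s$ minimizes $sQ(\bar G)\bullet A+\frac\delta2s^2$ on $[0,\sqrt\delta]$. Strong convexity in $s$ and (4) give
$$\min m+\tfrac\delta2\bar s^2\le\bar c\le f(X)-\tfrac12\|\bar G-G_0\|^2 .$$

Call $P$ *quiet* if $\min m\ge f(X)-2\Delta$. For quiet $P$ we conclude that
$$\|\bar G-G_0\|\le\frac\delta8,\qquad\bar s\le\frac{\sqrt\delta}8,\qquad\delta\bar s=\big(-Q(\bar G)\bullet A\big)_+,\qquad\bar c\ge f(X)-2\Delta.\tag{11}$$

This controls $Q(\bar G)$ on the probes that were used to compute $\bar G$. Lemma 2 needs control on their distribution. The next lemma provides it from only $\tilde O(1/\delta)$ probes, which is what keeps the width small.

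**Lemma 6.** *Let $p_1,\dots,p_b$ be independent, identically distributed unit vectors with $\mathbb E\,\mathrm{Re}(p_ip_i^*)=\Pi$. With probability at least $1-\beta'$, either $P$ is not quiet or $Q(\bar G)\bullet\Pi\ge-2\delta^{3/2}$.*

*Proof.* Let $P$ and $P'$ be quiet. Write $s,Y,G,A$ and $s',Y',G',A'$ for the quantities belonging to their exact minimizers. By (4) and (10),
$$\|G-G'\|^2\le(G-G')\bullet(Y-Y')\le(Q(G)-Q(G'))\bullet(sA-s'A').$$
The formula for $\bar s$ in (11) implies
$$\delta(s-s')^2\le(s-s')\big(Q(G')\bullet A'-Q(G)\bullet A\big).$$
Add the two inequalities and apply Lemma 3 and (11):
$$\begin{aligned}\|G-G'\|^2+\delta(s-s')^2&\le(s'Q(G)-sQ(G'))\bullet(A-A')\\&\le\big(5\delta|s-s'|+2\sqrt\delta\,\|G-G'\|\big)\|A-A'\|_* .\end{aligned}$$
By Cauchy–Schwarz, $\|G-G'\|\le6\sqrt\delta\,\|A-A'\|_*$.

Let $\mathcal Q$ be the set of matrices $PP^T$ with $P$ quiet. We have shown that $\ell(A,Z)=Q(\bar G)\bullet Z$ is well defined on $\mathcal Q\times S$ and is $84\sqrt\delta$-Lipschitz in $A$. Extend it to $S\times S$ by
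$$\ell(A,Z)=\min\Big\{5\delta,\ \inf_{A'\in\mathcal Q}\big[\ell(A',Z)+84\sqrt\delta\,\|A-A'\|_*\big]\Big\}.$$
The extension is continuous, takes values in $[-5\delta,5\delta]$, and has the same Lipschitz constant in $A$.

We use Corollary 8 of Bousquet et al. (2020). It concerns a loss that depends on an i.i.d. sample of size $b$ and on a test point. Suppose that the loss takes values in an interval of length $B$, and changes by at most $\gamma$ when one sample point is replaced. Then, with probability at least $1-\beta'$, its average over the sample and its expectation over a fresh test point differ by
$$O\Big(\gamma\log b\,\log(1/\beta')+B\sqrt{\log(1/\beta')/b}\Big).$$

Our sample consists of the matrices $\mathrm{Re}(p_ip_i^*)\in S$, whose average is $A$. So $B=10\delta$ and $\gamma=168\sqrt\delta/b$. By the choice of $b$, the difference is at most $\delta^{3/2}$. For quiet $P$ this difference equals $|Q(\bar G)\bullet(A-\Pi)|$, and $Q(\bar G)\bullet A\ge-\delta^{3/2}/8$ by (11). $\square$

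### 4.3. Runtime and Convergence Analysis

**Theorem 7.** *Let $f\in\mathcal F(L,\Lambda)$ with $L$ and $\Lambda$ known, and let $0<\varepsilon\le L$. With probability at least $1-\beta$, Algorithm 1, applied to $f/L$ with accuracy $\varepsilon/L$, returns $X\in S$ with $h(X)\le\varepsilon$. It uses $\tilde O((L/\varepsilon)^{1/3})$ iterations and*
$$\tilde O\Big(\sqrt{L/\varepsilon}+(L/\varepsilon)^{1/6}\sqrt{\Lambda/\varepsilon}\Big)$$
*rounds. Its width, the number of stored vectors of length $n$, and the rank of $X$ are $\tilde O(L/\varepsilon)$.*

*Proof.* Let $L=1$. Probes that remain in the pool have no influence on the iterates or on the matrices $H$. Suppose that the current phase has made the null steps $H_1,\dots,H_{j-1}$. Conditioned on the previously used probes and the Lanczos starts, the next $b$ probes are then i.i.d., and $\mathrm{Re}(pp^*)$ has mean $\Pi_{j-1}$. So Lemma 6 applies whenever (6) holds.

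We verify (6) and the norm bounds needed by MinEV below, up to the first failure of MinEV or of Lemma 6. By the choice of $\beta'$, no failure occurs with probability at least $1-\beta$. We work on this event.

*Initialization.* Let $X'=e_1e_1^T$, so that $\|\nabla f(X')\|\le\Lambda+2$. By (4), the first iterate satisfies
$$f(X)\le f(X')+\nabla f(X')\bullet(X^*-X')+1+2\le f(X^*)+3.$$
Thus the first phase starts with $h(X)\le2^{14}\delta^{3/2}$. We show that a phase that starts with this bound ends with $h(X)\le35\delta^{3/2}$. This also gives the starting bound for $\delta/4$.

*Length of a phase.* By Lemma 5, $f$ never increases, and a phase has at most $2^{24}/\sqrt\delta$ updates. It therefore completes $k$ null steps. By (4) and the optimality of $X^*$,
$$\|\hat G_0\|\le2\Lambda+2\sqrt{2h(X)}\le2\Lambda+91\sqrt\delta\le\delta K-\delta.$$
If step 3 is reached, then $\lambda_{\min}(\hat G_0)\ge-\delta/2$. This proves (6).

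*One null step.* Consider the $j$-th null step, with iterate $X$ and gradient $G$. Since $\delta^3/2\le\Delta$, the matrix $P$ is quiet. By (9), $\|G-\bar G\|\le\delta^{3/2}$. Together with (11) this gives $\|G-G_0\|\le\delta/4$. Lemmas 3 and 6 now yield
$$4\delta\,\omega(H_j)\bullet\Pi_{j-1}\ge Q(G)\bullet\Pi_{j-1}\ge-16\delta^{3/2}.\tag{12}$$
The tangent plane at $\bar Y$ shows that
$$f(X^*)\ge\bar c+\bar G\bullet(X^*-X)\ge f(X)-2\Delta-2\delta^{3/2}+\hat G\bullet X^*.$$
Hence $h(X)\le3\delta^{3/2}-4\delta\,H_j\bullet X^*$.

*End of a phase.* Average the last inequality over the $k$ null steps. Lemma 2 holds for every sequence, so it holds for the one the algorithm produced. With $\xi=\sqrt\delta$ and (12), the last iterate of the phase satisfies
$$h(X)\le3\delta^{3/2}-\frac{4\delta}k\lambda_{\min}\Big(\sum_jH_j\Big)\le(3+16+4+12)\,\delta^{3/2}=35\delta^{3/2}.$$

*Cost.* MinEV, the model solve and the probe update each take $\tilde O(\sqrt K)$ rounds. All probes are updated in the same rounds, with $O(1)$ auxiliary vectors each. A phase therefore takes
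$$\tilde O(J\sqrt K)=\tilde O\big(\delta^{-3/4}+\sqrt\Lambda/\delta\big)$$
rounds. Its pool, and the columns it adds to the factor of $X$, comprise $O(Jb)=\tilde O(\delta^{-3/2})$ vectors. The last phase dominates and has $\delta=\Theta(\varepsilon^{2/3})$. Replacing $\varepsilon$ by $\varepsilon/L$ and $\Lambda$ by $\Lambda/L$ completes the proof. $\square$

The rank bound is optimal up to logarithms when $n\ge L/\varepsilon$, by a standard example (cf. Jaggi, 2013). The function $\frac L2\|X-I/n\|_F^2$ lies in $\mathcal F(L,0)$, and its error on feasible matrices of rank $r$ is at least $\frac L2(\frac1r-\frac1n)$.

### 4.4. The Lower Bound

Our hard function has $N$ stages. In stage $j$ the gradient reveals a vector $a_j$. The next stage opens only after $a_j$ has been carried through $R$ unknown rotations, which takes about $R$ rounds. The notation of this subsection is independent of Sections 4.1–4.3.

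Let $N\ge6$ be even, and let $k=N/2$ and $R\ge0$. In $\mathbb R^n$ reserve two coordinate vectors $e,e'$ and disjoint coordinate blocks $(j,i)$ of dimension $d$, for $1\le j\le N$ and $0\le i\le R$. Choose independently

- a uniform unit vector $x_{j,0}$ in each block $(j,0)$, and
- a Haar-distributed isometry $O_{j,i}$ from block $(j,i-1)$ to block $(j,i)$, for each $i\ge1$.

Put $x_{j,i}=O_{j,i}x_{j,i-1}$, $a_j=x_{j,0}$, $b_j=x_{j,R}$ and $a_{N+1}=0$.

If $R=0$, let $\Phi=0$. Otherwise define the symmetric matrix $\Phi$ by
$$y^T\Phi y=\sum_{j=1}^N\sum_{i=1}^R\|y_{j,i}-O_{j,i}y_{j,i-1}\|^2,$$
where $y_{j,i}$ is the part of $y$ in block $(j,i)$, divided by $\sqrt R$ if $i\in\{0,R\}$. We have the telescoping identity
$$(b_j-a_j)^Ty=\sqrt R\,\sum_{i=1}^Rx_{j,i}^T(y_{j,i}-O_{j,i}y_{j,i-1}).$$
By Cauchy–Schwarz, for $R\ge1$,
$$R^{-2}\sum_j(a_j-b_j)(a_j-b_j)^T\preceq\Phi\preceq4I.\tag{13}$$

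Let
$$g(X)=g_0(X)+\tfrac12\sum_{j=1}^N(E_j\bullet X-\eta)_+^2,$$
with one of the following two choices.

- **Instance A.** Here $R\ge1$, $\eta=1/(6N^2)$, $g_0(X)=-\eta\,a_1^TXa_1$, and
$$E_j=a_jb_j^T+b_ja_j^T-b_jb_j^T-a_{j+1}a_{j+1}^T.$$
- **Instance B.** Here $R=0$, $\eta=\frac12N^{-3/2}$, $g_0(X)=\frac12(N\eta-e^TXa_1)_+^2$, and
$$E_j\bullet X=e^TX(a_j-a_{j+1}).$$

In both cases $\sum_j(E_j\bullet X)^2\le4\|X\|_F^2$; in Instance A this holds because the $E_j$ are orthogonal. So $\nabla g$ is $5$-Lipschitz in the Frobenius norm. Moreover,
$$-\|X\|_F\le g(X)\le1+3\|X\|_F^2,\qquad|E_j\bullet X|\le3\|Xb_j\|+\|Xa_{j+1}\|.\tag{14}$$

To hide $g$ from queries of large norm, put $\psi(X)=6\|X\|_F^2-7$ and
$$\tilde g(X)=\max_{0\le\lambda\le1}\big[(1-\lambda)g(X)+\lambda\psi(X)-\tfrac12\lambda^2\big].$$
This function is convex. By (14), it equals $g$ for $\|X\|_F\le1$, in particular on $S$, and it equals $\psi-\frac12$ for $\|X\|_F\ge2$.

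Its gradient is $(1-\lambda)\nabla g+\lambda\nabla\psi$, where $\lambda$ is $\psi-g$ clipped to $[0,1]$. On the ball of radius $2$, all these factors are bounded and Lipschitz with absolute constants. Hence $\nabla\tilde g$ is globally $C_0$-Lipschitz in the Frobenius norm, for an absolute constant $C_0\ge4$. The hard function is
$$f(X)=\big(\Lambda\,\Phi\bullet X+\tilde g(X)\big)/C_0 .$$

**Lemma 8.** *Let an algorithm of width $w$ make fewer than $k(R+1)$ rounds on $f$. If $d$ exceeds a fixed polynomial in $w$, $N$ and $R$, then with probability at least $9/10$ its output $X\in S$ satisfies $\|Xa_{k+1}\|\le\eta$.*

*Proof.* Fix the random choices of the algorithm. Number the blocks lexicographically by $t=1,\dots,N(R+1)$. Let $x_t$ be the hidden vector of block $t$. Let *object $t$* be the random choice made for that block, either a starting vector or an isometry. Then $x_t$ depends only on objects $1,\dots,t$. Also $b_j=x_{j(R+1)}$ and $a_{j+1}=x_{j(R+1)+1}$.

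Consider a simulated run in which, in round $r$, every term $j$ with $j(R+1)>r$ is deleted from $g$. The *query vectors* of a round are the columns of its matrices $W$, together with bases of the ranges of its matrices $Y$. There are at most $2w^2$ of them. The answers in round $r$ are determined by $x_1,\dots,x_{r+1}$ and by the products of $\Phi$ with the query vectors. Each such product applies every isometry and its transpose once.

Let $\mathcal T_r$ be the simulated transcript of the first $r$ rounds. It is empty for $r\le0$ and constant after the algorithm stops. Put $\sigma=4w^2N(R+1)$, and write $P_{\mathcal K}$ for the orthogonal projection onto a subspace $\mathcal K$.

*Claim.* Let $\mathcal K$ be a subspace of block $t$, of dimension at most $\sigma$, that is determined by $\mathcal T_{t-2}$ and the objects other than object $t$. Then
$$\mathbb E\|P_{\mathcal K}x_t\|^2\le\frac{t\sigma}{d-\sigma}.$$

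We use induction on $t$. If object $t$ is a starting vector, it is independent of $\mathcal K$, and the expectation is at most $\sigma/d$.

Otherwise it is an isometry $O$, which enters $\mathcal T_{t-2}$ only through products with $O$ and $O^T$. Let $\mathcal D$ be the span of the inputs to $O$ and the outputs of $O^T$ in those rounds. Then $\dim\mathcal D\le\sigma$.

Condition on the other objects and on all these products. This fixes $\mathcal K$, $\mathcal D$, $x_{t-1}$ and the restriction of $O$ to $\mathcal D$. By invariance of the Haar measure, applied after each product, $O$ restricts to a uniformly random isometry from $\mathcal D^\perp$ to $(O\mathcal D)^\perp$. So $x_t$ is $OP_{\mathcal D}x_{t-1}$ plus a vector that is uniform on a centered sphere of radius at most $1$ in $(O\mathcal D)^\perp$. Therefore
$$\mathbb E\|P_{\mathcal K}x_t\|^2\le\mathbb E\|P_{\mathcal D}x_{t-1}\|^2+\frac\sigma{d-\sigma}.$$
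The space $\mathcal D$ is determined by $O$ and the query vectors of rounds up to $t-2$, hence by object $t$ and $\mathcal T_{t-3}$. The induction hypothesis applies to it, and the claim follows.

Now let $\mathcal K_t$ be spanned by the parts in block $t$ of all query vectors of rounds up to $t-1$. For $d$ polynomially large, the claim, Markov's inequality and a union bound show that
$$\|P_{\mathcal K_t}x_t\|\le\eta/8\quad\text{for all }t$$
with probability at least $19/20$.

On this event, consider a query $Y$ and a term $j$ deleted in its round. If $\|Y\|_F\le2$, then $\|Yb_j\|$ and $\|Ya_{j+1}\|$ are at most $\eta/4$. By (14), $E_j\bullet Y\le\eta$, so the term and its gradient vanish at $Y$. If $\|Y\|_F>2$, the answer does not depend on $g$, since (14) remains true after deletions. Thus the simulated run equals the real run.

The simulated output is determined by $\mathcal T_{k(R+1)-1}$, which is independent of $a_{k+1}$. So $\mathbb E\|Xa_{k+1}\|^2\le1/d$, and one more use of Markov's inequality completes the proof. $\square$

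**Theorem 9.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda\ge0$, $0<\varepsilon\le cL$, $w\ge1$ and $n\ge(w(L+\Lambda)/\varepsilon)^C$. For every randomized algorithm of width $w$ with at most*
$$c\Big(\sqrt{L/\varepsilon}+(L/\varepsilon)^{1/6}\sqrt{\Lambda/\varepsilon}\Big)$$
*rounds, there is $f\in\mathcal F(L,\Lambda)$ on which its output $X\in S$ has $h(X)>\varepsilon$ with probability at least $9/10$. The output may have any rank, and $f$ is $L$-smooth even in the Frobenius norm.*

*Proof.* By scaling, let $L=1$. It suffices to prove the bound for the random function $f$, since averaging then gives a fixed one.

*Case $\Lambda\ge\varepsilon^{1/3}$.* Here the second term dominates. Use Instance A, with $N$ the largest even integer such that $72C_0N^3<1/\varepsilon$, and with $R=\lfloor N\sqrt\Lambda\rfloor$. For small $c$ we have $N\ge6$ and $R\ge1$. Note that $\Lambda\ge\eta R^2$, and that for $l\le N$,
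$$\sum_{j\le l}E_j=a_1a_1^T-a_{l+1}a_{l+1}^T-\sum_{j\le l}(a_j-b_j)(a_j-b_j)^T.\tag{15}$$

The vectors $u_j=a_j+b_j+R^{-1/2}\sum_{0<i<R}x_{j,i}$ satisfy $\Phi u_j=0$ and $\|u_j\|^2\le3$. Hence the matrix
$$\sum_{j=1}^N2\eta(N+1-j)\,u_ju_j^T$$
has trace at most $3\eta N(N+1)\le1$. Add a multiple of $ee^T$ to obtain $X^*\in S$. Then $E_j\bullet X^*=2\eta$ for all $j$. By (15),
$$C_0\nabla f(X^*)=\Lambda\Phi-\eta\sum_j(a_j-b_j)(a_j-b_j)^T.$$
This matrix annihilates $X^*$, and by (13) it lies between $0$ and $4\Lambda I$. So $X^*$ is optimal and $f\in\mathcal F(1,\Lambda)$. The optimal value is given by $C_0f(X^*)=-\frac32N\eta^2$.

Now let $X\in S$ satisfy $\|Xa_{k+1}\|\le\eta$. Apply $\frac12(y-\eta)_+^2\ge\eta y-\frac32\eta^2$ to the first $k$ terms of the sum in $g$, and drop the others. By (13) and (15),
$$C_0f(X)\ge-\eta\,a_{k+1}^TXa_{k+1}-\tfrac32k\eta^2\ge-\big(1+\tfrac34N\big)\eta^2 .$$
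Thus $h(X)\ge N\eta^2/(2C_0)=1/(72C_0N^3)>\varepsilon$. By Lemma 8, this happens with probability at least $9/10$ unless the number of rounds is at least
$$k(R+1)\ge\tfrac12N^2\sqrt\Lambda=\Omega\big(\sqrt\Lambda\,\varepsilon^{-2/3}\big).$$

*Case $\Lambda<\varepsilon^{1/3}$.* Here the first term dominates. Use Instance B, with $N$ the largest even integer such that $48C_0N^2<1/\varepsilon$. The vector
$$y=e/\sqrt2+\sqrt2\,\eta\sum_j(N+1-j)a_j$$
has norm at most $1$. At $X^*=yy^T+(1-\|y\|^2)e'e'^T$, both $f$ and $\nabla f$ vanish. So $f\in\mathcal F(1,0)$.

Let $X\in S$ satisfy $\|Xa_{k+1}\|\le\eta$. The arguments of the positive parts in $g_0$ and in the first $k$ terms add up to $N\eta-k\eta-e^TXa_{k+1}\ge(k-1)\eta$. Hence
$$C_0h(X)\ge\frac{(k-1)^2\eta^2}{2(k+1)}\ge\frac{k\eta^2}6=\frac1{48N^2}>C_0\varepsilon.$$
By Lemma 8, $k=\Omega(\varepsilon^{-1/2})$ rounds are needed.

In both cases the construction uses $N(R+1)d+2$ coordinates, which is polynomial in $w(1+\Lambda)/\varepsilon$. $\square$

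## 5. Discussion

Theorems 7 and 9 settle the round complexity of low-rank methods for Problem (1) on $\mathcal F(L,\Lambda)$, in high dimension and up to logarithms. Suitable nonlinear updates reduce the iteration bound from $O(L/\varepsilon)$ to $\tilde O((L/\varepsilon)^{1/3})$, at essentially the same rank. They give full acceleration when the gradient at the optimum is small. When it is large, no method in the model can do so. This includes quasi-Newton methods applied to a low-rank factorization.

The gain is in sequential rounds. For constant $L$ and $\Lambda$, our bound on the total number of gradient–vector products is $\tilde O(\varepsilon^{-5/3})$, compared with $\tilde O(\varepsilon^{-3/2})$ for the Lanczos steps of Laue's algorithm. We do not know whether one algorithm can attain both that total and the optimal number of rounds. Our method also evaluates $f$ at indefinite matrices, and we have not optimized its constants or studied it in finite precision.
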